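# How Far Can Weighting Take Greedy Learning of Relevant Features? — Sample Thresholds and an Optimal Rule —

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy set cover algorithm finds the relevant variables of a Boolean concept only if they can be uncovered one at a time. Arpe and Reischuk asked whether weighting the conflicts between examples enlarges this class, in particular for the weights proposed by Almuallim and Dietterich in 1994. We answer this question and determine the best possible weighting. Consider a fixed concept of leap $t\ge2$ among $n$ uniformly distributed attributes. The Almuallim–Dietterich rule learns every such concept, and it needs $\Theta(n^{t-1}\ln n)$ examples. A different rule, which depends only on $n$, needs
$$\Theta\big((n/\ln\ln n)^{(t-1)/2}\,\ln n\big)$$
examples. Our main result is that no nonnegative weighting by Hamming distance does better, even if it is tailored to the concept and changed in every round. For parities and all other symmetric concepts, the upper and lower bounds agree in the leading constant.

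**Keywords:** greedy algorithms, weighted set cover, learning relevant features, Fourier analysis of Boolean functions

## 1 Introduction

A greedy algorithm is specified by the quantity that it maximizes in each step. When it fails, a common repair is to change that quantity. One seldom knows how much such changes can achieve, or which of them is best. This paper settles both questions for the weighting of conflicts in greedy feature selection.

We are given $m$ uniformly distributed examples of an unknown concept $f:\{0,1\}^n\to\{0,1\}$ that depends on $d$ variables, and we wish to find these variables. Two examples with different labels form a *conflict*. A variable *covers* the conflict if the two examples differ in it. The relevant variables cover all conflicts, so one may look for them with the greedy algorithm for SET COVER (Johnson [11]). We call this algorithm GREEDY.

Akutsu, Miyano, and Kuhara [3] proved that GREEDY works for monomials. Fukagawa and Akutsu [8] extended this to concepts that are correlated with each of their relevant variables. Arpe and Reischuk [5] found the general picture. If nonzero Fourier coefficients reveal the relevant variables one at a time, then $O(\log n)$ examples suffice for fixed $d$. Otherwise GREEDY fails for every sample size. In the later terminology of Abbe, Boix-Adserà, and Misiakiewicz [2], GREEDY learns the concepts of *leap* one. Here the leap is the largest number of new variables that must be uncovered at once. The parity of two variables is already out of reach.

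In Section 6.3 of [5], Arpe and Reischuk ask which concepts become learnable under other weighting schemes. Their example is the rule of Almuallim and Dietterich [4], which gives weight $1/(\lambda-1)$ to a conflict between examples at Hamming distance $\lambda$. Since all distances are close to $n/2$, they doubt that these weights help much in the early rounds. They leave open whether any new concept is learned.

We prove three results for an arbitrary fixed concept of leap $t\ge 2$. They involve two explicit constants $0<\kappa^-\le\kappa^+$, which are computed from the concept.

First, the Almuallim–Dietterich rule learns *every* concept. Put
$$m_{\mathrm{AD}}(t)=\frac{n^{t-1}\ln n}{(t-1)!}.$$
The rule succeeds with $(1+\epsilon)\kappa^+m_{\mathrm{AD}}(t)$ examples and fails with $(1-\epsilon)\kappa^-m_{\mathrm{AD}}(t)$ examples (Theorems 5.1 and 5.2).

Second, the exponent can be halved. Give weight one to the shortest $(\ln n)^{-1+o(1)}$ fraction of the conflicts, and ignore all others. This rule needs no information about $f$, $d$, or $t$. It succeeds with $(1+\epsilon)\kappa^+m_*(t)$ examples (Theorem 5.1), where
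$$m_*(t)=\Big(\frac{n}{2\ln\ln n}\Big)^{(t-1)/2}\ln n .$$

Third, *every* weighting fails with $(1-\epsilon)\kappa^-m_*(t)$ examples (Theorem 5.3). This is our main result. The weight may be any nonnegative function of the distance, and it may depend on $n$, $m$, $f$, and the variables selected so far. We assume no monotonicity, smoothness, or moment bound. For many concepts, including all symmetric ones, we have $\kappa^-=\kappa^+$. For these concepts a single rule is optimal up to a factor $1+o(1)$.

The factor $\ln\ln n$ comes from a competition between two kinds of noise. Let $\mu$ and $\sigma^2$ be the first and second moments of the weight. The advantage of a relevant variable is at most of order $m^2\mu\,(2\ln(\sigma^2/\mu^2)/n)^{(t-1)/2}$ when $\sigma/\mu$ is large. Some irrelevant variable gains about $m\mu\ln n$ through an accidental correlation with the label. Another gains about $m\sigma\sqrt{\ln n}$ through fluctuations of the weights. Concentrating the weight therefore pays until $\sigma^2/\mu^2$ reaches $\ln n$. This reasoning breaks down when a few conflicts dominate the scores or when the sample is small. We treat those cases by a resampling argument and an entropy argument, respectively.

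The use of nearby pairs to detect interactions goes back to Relief (Kira and Rendell [13]), and a distance cutoff appears in SURF (Greene et al. [10]). See Kazemi-Nia et al. [12] for recent experiments. The closest analysis known to us is that of Liu and Ruan [14]. They study objectives built from pairwise distances, in a much more general distributional model. They show that complete monotonicity makes interactions of every order visible, while polynomials detect orders up to their degree. The same mechanism gives the positive gaps for the Almuallim–Dietterich rule and for the weights of Section 6.1. Their sample bound for a pure interaction of order $t$ is $O(n^{2(t-1)}\log n)$.

Zhu et al. [18] learn concepts of leap $t$ from $n^{t-1+\delta}$ examples with reweighted kernel machines. The exponent $t-1$ also appears for stochastic gradient descent [2]. Greedy regression trees need exponentially many examples beyond leap one (Tan, Klusowski, and Balasubramanian [16]). We are not aware of an earlier threshold for the Almuallim–Dietterich rule, or of a lower bound that covers all weightings.

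Section 2 introduces notation and the constants $\kappa^\pm$. Section 3 describes the algorithm. Section 4 estimates the scores in a single round, and Section 5 contains the main theorems. Variations and open problems follow in Section 6.

## 2 Preliminaries

We identify variables with their indices in $[n]=\{1,\dots,n\}$. The set of variables on which $f$ depends is $\operatorname{rel}(f)$, and $d=|\operatorname{rel}(f)|\ge1$. A *sample* consists of examples $(x^k,y^k)$, $k\in[m]$, where the $x^k$ are independent and uniform and $y^k=f(x^k)$. *Column* $j$ of the sample is $(x^k_j)_{k\in[m]}$.

The restriction of $f$ to its relevant variables is fixed, $n$ tends to infinity, and $m=m(n)$. Implicit constants may depend on this restriction and on other quantities declared to be fixed. An event holds *a.a.s.* if its probability tends to one. We write $X=O_P(a)$ if $X/a$ is bounded in probability, and $X=o_P(a)$ if $X/a$ tends to zero in probability. By passing to subsequences, we may assume in a case distinction that the same case holds for all $n$.

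Let $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$ and $\hat f(I)=\mathbb E[f\chi_I]$. We omit the braces around singletons. Norms refer to the uniform distribution. A variable is relevant if and only if it lies in some $I$ with $\hat f(I)\neq0$.

For $R\subsetneq\operatorname{rel}(f)$ and $v\in\{0,1\}^R$, let $f_v$ be the restriction of $f$ obtained by setting $x_R=v$. For $I\subseteq\operatorname{rel}(f)\setminus R$, put
$$W_R(I)=\sum_{I'\subseteq R}\hat f(I\cup I')^2=2^{-|R|}\sum_v\hat f_v(I)^2,\qquad \nu_R=\max_v\sqrt{\operatorname{Var}(f_v)}>0 .$$
The two expressions for $W_R(I)$ agree by Parseval's identity.

**Definition 2.1 (Leap).** For $R\subsetneq \operatorname{rel}(f)$ and $i\in\operatorname{rel}(f)\setminus R$, let
$$t(R,i)=\min\{|I| : i\in I,\ W_R(I)>0\},\qquad t(R)=\min_i t(R,i).$$
The *leap* of $f$ is $t=\max_R t(R)$. A set $B\subsetneq\operatorname{rel}(f)$ with $t(B)=t$ is a *bottleneck*.

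This is the leap complexity of [2], and leap one is the merged-staircase property of [1]. The definition of Fourier-accessibility in [5] asks for nested chains of nonzero coefficients. The proofs there use the slightly weaker condition of leap one. We do not rely on the theorems of [5].

**Definition 2.2 (Threshold constants).** Let $W_{R,i}$ be the sum of $W_R(I)$ over all $I\ni i$ of size $t(R,i)$, and let $\kappa(R,i)=\nu_R/W_{R,i}$. For $f$ of leap $t$, define
$$\kappa^+=\max_B\ \min\{\kappa(B,i): i\notin B,\ t(B,i)=t\},$$
$$\kappa^-=\max_B\ \min\{\kappa(R,i): R\subseteq B,\ i\notin B,\ t(R,i)=t\}.$$
Here $B$ ranges over the bottlenecks and $i$ over the relevant variables.

Clearly $0<\kappa^-\le\kappa^+$, with equality if $\emptyset$ is the only bottleneck. This holds for every concept of leap at least two that is symmetric in its relevant variables. Indeed, every nonempty $R\subsetneq\operatorname{rel}(f)$ then splits some smallest nonempty set in the Fourier support. Table 1 gives examples, the last two of which appear in [5].

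| concept | leap | $\kappa^-=\kappa^+$ |
|---|---|---|
| $x_1\oplus\dots\oplus x_d$, $d\ge 2$ | $d$ | $2$ |
| not-all-equal on three variables | $2$ | $2\sqrt3$ |
| $(x_1\oplus x_2)\wedge x_3$ | $2$ | $4$ |

*Table 1: Some concepts on which GREEDY fails, with their constants.*

Besides the inequalities of Hoeffding, Bernstein, and Pinsker, we use the following results.

**Fact 2.1 (Giné, Latała, and Zinn [9, Theorem 3.3]).** *Let $X_k,X'_\ell$ be independent random variables. Let $h_{k\ell}$ be bounded functions with $\mathbb E h_{k\ell}(x,X'_\ell)=\mathbb E h_{k\ell}(X_k,x')=0$ for all $x,x'$. Put*
$$\mathsf A=\max_{k,\ell}\|h_{k\ell}\|_\infty,\qquad \mathsf C^2=\sum_{k,\ell}\mathbb E h_{k\ell}(X_k,X'_\ell)^2,$$
$$\mathsf B^2=\max\Big\{\sup_{k,x}\sum_\ell\mathbb E h_{k\ell}(x,X'_\ell)^2,\ \sup_{\ell,x'}\sum_k\mathbb E h_{k\ell}(X_k,x')^2\Big\}.$$
*Let $\mathsf D$ be the supremum of $\sum_{k,\ell}\mathbb E[h_{k\ell}(X_k,X'_\ell)\phi_k(X_k)\psi_\ell(X'_\ell)]$ subject to $\sum_k\mathbb E\phi_k^2\le1$ and $\sum_\ell\mathbb E\psi_\ell^2\le1$. Then, with absolute implicit constants and with probability $1-O(e^{-z})$,*
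$$\Big|\sum_{k,\ell}h_{k\ell}(X_k,X'_\ell)\Big|=O\big(\mathsf C\sqrt z+\mathsf Dz+\mathsf Bz^{3/2}+\mathsf Az^2\big).$$

**Fact 2.2 (Bentkus [6]).** *Let $\xi_\ell$ be independent centered random vectors in $\mathbb R$ or $\mathbb R^2$ whose sum has identity covariance. The probability that the sum lies in a given convex set differs from the standard Gaussian measure of that set by $O(\sum_\ell\mathbb E|\xi_\ell|^3)$.*

**Fact 2.3 (Erdős [7]).** *Let $a_1,\dots,a_h\ge\tau>0$. With independent uniform signs, the sum $\sum_j\pm a_j$ lies in a given interval of length $\Delta$ with probability $O((1+\Delta/\tau)/\sqrt h)$.*

## 3 Weighted Set Cover and the Weighted Greedy Algorithm

As in [3, 5], we view conflicts as the edges $e=(k,\ell)$ of a bipartite graph, where $y^k=0$ and $y^\ell=1$. Put $c(e)=x^k\oplus x^\ell$. The Hamming weight $|c(e)|$ is the *length* of $e$.

A *weighting* is a function $w:\{0,\dots,n\}\to[0,\infty)$. It assigns the weight $w(|c(e)|)$ to the edge $e$. These are exactly the nonnegative functions of $c(e)$ that treat all attributes alike. A *weighting scheme* specifies a weighting for each round. It may depend on $n$, $m$, $f$, and the set $R$ of variables already selected, but not otherwise on the sample.

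```
w-GREEDY
1: input (x^k, y^k), k in [m]
2: E <- all conflicts;  R <- empty set
3: while E is nonempty do
4:    select j outside R maximizing the sum of w(|c(e)|) c_j(e) over e in E
5:    E <- {e in E : c_j(e) = 0};  R <- R + {j}
6: output R
```
*Figure 1: The weighted greedy algorithm. Ties are broken uniformly at random.*

**Definition 3.1 (Success).** The algorithm *succeeds* if it outputs $\operatorname{rel}(f)$, and it *fails* otherwise.

GREEDY is the case $w\equiv1$. We study in particular
$$w_{\mathrm{AD}}(\lambda)=\frac1{\lambda-1},\qquad w_*(\lambda)=\begin{cases}1&\text{if }\lambda\le (n-z_n\sqrt n)/2,\\0&\text{otherwise,}\end{cases}$$
where $z_n=\sqrt{2\ln\ln n}-1$. The value $w_{\mathrm{AD}}(1)=\infty$ denotes a *forced move*. A conflict of length one is covered by a single variable, which is necessarily relevant and is selected.

The sums in line 4 are defined for every set $R$, whether or not the algorithm reaches it. We implement tie-breaking by independent continuous priorities, and we say that $j$ *wins at* $R$ if line 4 would select it. Only the boundedly many sets $R\subsetneq\operatorname{rel}(f)$ matter for success. We may therefore analyze each of them separately, without conditioning on earlier rounds.

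## 4 Key Lemmas

Throughout this section, $m\ge\ln^2n$ and $R\subsetneq\operatorname{rel}(f)$ is fixed. Put
$$r=|R|,\quad N=n-r,\quad D=\operatorname{rel}(f)\setminus R,\quad U=[n]\setminus\operatorname{rel}(f),\quad M=2^{-r}\nu_R\,m .$$
Let $A_{v,b}=\{k: x^k_R=v,\ y^k=b\}$. The uncovered edges form the set $E=\bigcup_vA_{v,0}\times A_{v,1}$. Their vectors $c(e)$ vanish on $R$, so we regard them as points of $\{0,1\}^{D\cup U}$. Line 4 maximizes the *score*
$$V_j=\sum_{e\in E}w(|c(e)|)\,(2c_j(e)-1)=-\sum_{e\in E}w(|c(e)|)\,\chi_j(c(e)).$$

We also view $w$ as a function on this $N$-dimensional cube, and assume that it is not identically zero. Its Fourier coefficient at $I$ depends only on $s=|I|$ and is denoted by $\hat w_s$. Put
$$\mu=\hat w_0,\qquad\sigma=\|w\|_2,\qquad\tau=\|w\|_\infty,\qquad\Lambda=\sigma^2/\mu^2\ge1 .$$

Let $\mathcal F$ be the $\sigma$-field generated by the relevant columns, and let $\mathcal F_j$ reveal column $j$ as well. An outcome of $\mathcal F$ is *typical* if each $|A_{v,b}|$ is within $m^{2/3}$ of its mean. This holds a.a.s., and it implies
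$$|E|=\Theta(m^2),\qquad \max_v\sqrt{|A_{v,0}||A_{v,1}|}=(1+o(1))M.$$

Let $\pi(\lambda)=2^{-N}\binom N\lambda$. Call $\lambda$ *central* if $|\lambda-N/2|\le d\sqrt{n\ln n}$. We use three elementary observations.

**(P1)** Given $\mathcal F$ or $\mathcal F_j$, the unrevealed part of each $c(e)$ is uniform. These parts are independent over the edges of any forest, as one sees by removing leaves. In particular, they are pairwise independent.

**(P2)** Fixing boundedly many coordinates of a uniform vector increases the expectation of a nonnegative function by at most a constant factor.

**(P3)** If $\lambda$ is central, then $\pi(\lambda)\ge n^{-O(1)}$. In a uniform vector of weight $\lambda$, any bounded set of coordinates takes each value with its uniform probability times $1+O(\sqrt{\ln n/n})$. By Bayes' rule, fixing these coordinates of a uniform vector changes the probability of weight $\lambda$ by the same factor.

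### 4.1 The Score of a Relevant Variable

The first lemma is a version of the level-$s$ inequalities (see O'Donnell [15]) for symmetric functions. We need its leading constant.

**Lemma 4.1.** *We have $|\hat w_s|\le\mu$ for all $s$, and $|\hat w_s|\le\sigma/\sqrt N$ for $0<s<N$. There is a constant $c_0$, independent of $w$, such that for $s\le d+1$,*
$$|\hat w_s|\le(1+o(1))\,\mu\,n^{-s/2}\big(\sqrt{2\ln\Lambda}+c_0\big)^s .$$

*Proof.* The first bound holds because $w\ge0$. The second follows from $\binom Ns\hat w_s^2\le\sigma^2$.

For the third, let $Z=(N-2|c|)/\sqrt N$ and $p_s=s!\,N^{-s/2}\sum_{|I|=s}\chi_I$. Then $p_0=1$, $p_1=Z$, and
$$p_{s+1}=Zp_s-s\,\frac{N-s+1}N\,p_{s-1}.$$
So $p_s$ is a monic polynomial of degree $s$ in $Z$ with bounded coefficients. Let $\widetilde{\mathbb E}$ denote expectation under the density $w/\mu$. By symmetry,
$$\hat w_s=(1+O(1/n))\,\mu\,n^{-s/2}\,\widetilde{\mathbb E}\,p_s(Z).\tag{1}$$
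The Cauchy–Schwarz and Hoeffding inequalities give $\widetilde{\Pr}[|Z|>z]\le\sqrt{2\Lambda}\,e^{-z^2/4}$. For $y\ge0$, it follows that
$$\widetilde{\Pr}\big[|Z|>\sqrt{2\ln\Lambda}+y\big]\le\sqrt2\,e^{-y^2/4}.$$
Now use $|p_s(Z)|\le(|Z|+O(1))^s$ and Minkowski's inequality. □

Following the expanded attribute space of [5], we consider the unweighted scores of all parities:
$$T_I=-\sum_{e\in E}\chi_I(c(e))=-\sum_va_{v,0}(I)\,a_{v,1}(I),\qquad a_{v,b}(I)=\sum_{k\in A_{v,b}}\chi_I(x^k).$$
Expanding $w$ yields
$$V_j=\sum_{I\subseteq D\cup U}\hat w_{|I\triangle j|}\,T_I.\tag{2}$$
The conditional mean of $T_I$ is zero if $I$ contains an unrevealed column. Hence all $j\in U$ have the same conditional mean score
$$\bar V=\mathbb E[V_j\mid\mathcal F]=\sum_{I\subseteq D}\hat w_{|I|+1}T_I .$$

**Lemma 4.2.** *For a fixed $j\in U$ we have $V_j-\bar V=O_P(m\sigma)$. For $i\in D$,*
$$V_i-\bar V=2^{-r}m^2\sum_{i\in I\subseteq D}(1+o_P(1))\,W_R(I)\,\big(\hat w_{|I|-1}-\hat w_{|I|+1}\big)+O_P(m\sigma).$$

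*Proof.* By (P1) and (P2), every score has variance $O(m^2\sigma^2)$ given $\mathcal F$. This proves the first claim. By (2),
$$\mathbb E[V_i\mid\mathcal F]-\bar V=\sum_{i\in I\subseteq D}\big(\hat w_{|I|-1}-\hat w_{|I|+1}\big)T_I .$$
For nonempty $I\subseteq D$ we have
$$a_{v,b}(I)=(2b-1)\,2^{-r}m\,\hat f_v(I)+O_P(\sqrt m).\tag{3}$$
Thus $T_I=(1+o_P(1))2^{-r}m^2W_R(I)$ if $W_R(I)>0$, and $T_I=O_P(m)$ otherwise. Since $|\hat w_s|\le\sigma$, the second claim follows. □

### 4.2 The Scores of the Best Irrelevant Variables

Put $\tilde w(\lambda)=w(\lambda)-\mu-(-1)^\lambda\hat w_N$. For $e\in E$ and $j\in U$, let $g_{e,j}$ be the function
$$u\mapsto-\chi_j(u)\,\tilde w(|c_D(e)|+|u|),\qquad u\in\{0,1\}^U,$$
with its mean subtracted. Writing $\bar\jmath=(D\cup U)\setminus j$, we have
$$V_j-\bar V=\mu T_j+\hat w_NT_{\bar\jmath}+Y_j,\qquad Y_j=\sum_{e\in E}g_{e,j}(c_U(e)).\tag{4}$$
Each Fourier coefficient of $g_{e,j}$, as well as the subtracted mean, is a signed sum of at most $2^d$ coefficients of $\tilde w$. Lemma 4.1 and (P2) therefore give
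$$\|g_{e,j}\|_\infty=O(\tau),\qquad\|g_{e,j}\|_2=O(\sigma),\qquad\max_I|\hat g_{e,j}(I)|=O(\sigma/\sqrt n).\tag{5}$$
If $I\not\subseteq D$, then given $\mathcal F$ the $a_{v,b}(I)$ are independent sums of independent uniform signs. By Hoeffding's inequality,
$$\Pr\big[|T_I|>9\cdot2^rm\ln n\ \big|\ \mathcal F\big]=O(n^{-4}).\tag{6}$$

The next two lemmas treat the cases in which the first and the last term of (4) dominate.

**Lemma 4.3.** *Fix $K\in\mathbb N$ and $\eta\in(0,1/2)$.*

*(a) If $\sigma=o(\mu\ln n)$, then a.a.s. at least $K$ variables $j\in U$ satisfy $V_j-\bar V\ge(1-2\eta)\mu M\ln n$.*

*(b) If $\Lambda=o(\ln n)$, $\hat w_N=o(\mu)$, and $\tau=o(\mu m/\ln n)$, then*
$$\max_{j\in U}V_j-\bar V=(1+o_P(1))\,\mu M\ln n .$$

*Proof.* Condition on a typical outcome of $\mathcal F$. We first show that for fixed $\alpha>0$ and $j\in U$,
$$\Pr[T_j\ge\alpha M\ln n]=n^{-\alpha+o(1)}.\tag{7}$$
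Let $a,a'$ be independent sums of $h$ and $h'$ uniform signs, and let $\gamma$ be a standard Gaussian variable. If $\theta^2hh'<1$, then
$$\mathbb Ee^{-\theta aa'}\le\mathbb Ee^{\theta^2ha'^2/2}=\mathbb Ee^{\theta\sqrt h\,\gamma a'}\le(1-\theta^2hh')^{-1/2}.$$
Taking $\theta=(1-\delta)/M$ for an arbitrarily small fixed $\delta>0$ gives the upper bound in (7).

For the lower bound, choose $v$ with $\operatorname{Var}(f_v)=\nu_R^2$. Both classes $A_{v,b}$ have size $\Theta(m)=\omega(\ln n)$. By the moderate deviation estimate for the binomial distribution, each of the events
$$a_{v,0}(j)\le-\sqrt{\alpha'|A_{v,0}|\ln n},\qquad a_{v,1}(j)\ge\sqrt{\alpha'|A_{v,1}|\ln n}$$
has probability $n^{-\alpha'/2+o(1)}$ for fixed $\alpha'>\alpha$. The total contribution of the other $v$ is independent of these events and symmetric, so it is nonnegative with probability at least $1/2$. Letting $\alpha'\downarrow\alpha$ proves (7).

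(a) Let $J_0$ consist of those $j\in U$ for which $T_j\ge(1-\eta)M\ln n$ and $|T_{I\cup j}|\le9\cdot2^rm\ln n$ for all $I\subseteq D$. Membership of $j$ depends only on column $j$. By (6) and (7), $|J_0|$ is binomially distributed with mean $n^{\eta+o(1)}$. For $j\in J_0$, equation (2) and Lemma 4.1 give
$$\mathbb E[V_j\mid\mathcal F_j]-\bar V=\sum_{I\subseteq D}\hat w_{|I|}T_{I\cup j}\ge(1-\eta)\mu M\ln n-O\Big(\frac{m\sigma\ln n}{\sqrt n}\Big).$$
The error term is $o(\mu M\ln n)$. So is the conditional standard deviation of $V_j$, which is $O(m\sigma)$. By Chebyshev's inequality, the expected number of $j\in J_0$ that violate the asserted bound is $o(\mathbb E|J_0|)$. Markov's inequality and the concentration of $|J_0|$ now prove (a).

(b) Apply Fact 2.1 to $h_{k\ell}(x,x')=g_{(k,\ell),j}(x\oplus x')$, with $h_{k\ell}=0$ for non-edges. By (5),
$$\mathsf A=O(\tau),\qquad\mathsf B=O(\sigma\sqrt m),\qquad\mathsf C=O(\sigma m).$$
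The expression defining $\mathsf D$ equals $\sum_I\sum_{k,\ell}\hat g_{(k,\ell),j}(I)\hat\phi_k(I)\hat\psi_\ell(I)$. By (5) and Cauchy–Schwarz, $\mathsf D=O(m\sigma/\sqrt n)$. With $z=2\ln n$ and a union bound, a.a.s.
$$\max_{j\in U}|Y_j|=O\big(m\sigma\sqrt{\ln n}+\tau\ln^2n\big)=o(\mu m\ln n).$$
By (6), the middle term of (4) is a.a.s. also $o(\mu m\ln n)$ for all $j$. Finally, the $T_j$ are independent, so (7) gives $\max_jT_j=(1+o_P(1))M\ln n$. □

**Lemma 4.4.** *Suppose that $w$ is supported on central lengths and that*
$$m\ge n^{2/5},\qquad \Lambda=\omega(\ln n),\qquad \tau\le n^{-1/40}m\sigma.$$
*There is a constant $c_1>0$ such that a.a.s. at least $\sqrt n$ variables $j\in U$ satisfy $V_j-\bar V\ge c_1m\sigma\sqrt{\ln n}$.*

*Proof.* Condition on a typical outcome of $\mathcal F$. By (6), the first two terms of (4) are a.a.s. $O(\mu m\ln n)=o(m\sigma\sqrt{\ln n})$ for all $j$. It remains to find many large $Y_j$. We do this through a normal approximation of $(Y_j,Y_{j'})$ for $j\ne j'$.

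*Second moments.* By (P3) and $\mu=o(\sigma)$, we have $\|g_{e,j}\|_2=(1+o(1))\sigma$. Hence
$$\Sigma^2:=\sum_e\|g_{e,j}\|_2^2=\Theta(m^2\sigma^2),$$
and $\Sigma$ does not depend on $j$. Put $Z_U=|U|^{-1/2}\sum_{j\in U}\chi_j(u)$. By symmetry in the coordinates of $u$,
$$\mathbb E[g_{e,j}g_{e,j'}]=\frac{\mathbb E\big[\tilde w(|c_D(e)|+|u|)^2\,(Z_U^2-1)\big]}{|U|-1}+O\Big(\frac{\sigma^2}n\Big)=O\Big(\frac{\sigma^2\ln n}n\Big).\tag{8}$$
The last step uses $\tilde w^2\le2w^2+8\mu^2$ and the bound $Z_U^2=O(\ln n)$ on the support of $w$.

*Conditioning on one side.* Now reveal all examples with label $0$. Then $(Y_j,Y_{j'})=\sum_\ell\xi_\ell$, where $\xi_\ell$ collects the edges at the example $\ell$ with label $1$. The vectors $\xi_\ell$ are conditionally independent and centered. Let $\Gamma$ be the conditional covariance matrix of their sum. Its entry for $j_1,j_2\in\{j,j'\}$ is
$$\sum_\ell\ \sum_{k,k'}\ \sum_{I\ne\emptyset}\hat g_{(k,\ell),j_1}(I)\,\hat g_{(k',\ell),j_2}(I)\,\chi_I(x^k\oplus x^{k'}),$$
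where $k,k'$ range over the neighbors of $\ell$.

The terms with $k=k'$ add up to $\sum_e\mathbb E[g_{e,j_1}g_{e,j_2}]$. For $k\ne k'$, the innermost sum is a centered function of $x^k_U\oplus x^{k'}_U$, and its second moment is $O(\sigma^4/n)$ by (5). Distinct unordered pairs $\{k,k'\}$ give uncorrelated terms. So for each $\ell$ these terms have total $L^2$-norm $O(m\sigma^2/\sqrt n)$. Together with (8), this yields
$$\mathbb E\,\|\Gamma/\Sigma^2-\mathrm{Id}\|=O(n^{-1/2}).\tag{9}$$

*Third moments.* The edges at $\ell$ form a star. By (P1) and (5), averaging over all irrelevant columns gives
$$\mathbb E|\xi_\ell|^2=O(m\sigma^2),\qquad\mathbb E|\xi_\ell|^4=O(m\tau^2\sigma^2+m^2\sigma^4).$$
By Cauchy–Schwarz,
$$\Sigma^{-3}\sum_\ell\mathbb E|\xi_\ell|^3=O\Big(\frac\tau{m\sigma}+\frac1{\sqrt m}\Big)=O(n^{-1/40}).\tag{10}$$

*Normal approximation.* On the event $\|\Gamma/\Sigma^2-\mathrm{Id}\|\le1/2$, apply Fact 2.2 conditionally to the vectors $\Gamma^{-1/2}\xi_\ell$. On this event, Pinsker's inequality shows that the centered Gaussian laws with covariances $\Gamma/\Sigma^2$ and $\mathrm{Id}$ have total variation distance $O(\|\Gamma/\Sigma^2-\mathrm{Id}\|)$. Now average over the examples with label $0$, using (9) and (10). The law of $(Y_j,Y_{j'})/\Sigma$ then agrees with the standard Gaussian law on every convex set, up to an error $O(n^{-1/40})$.

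Let $z=\frac1{10}\sqrt{\ln n}$, and let $p=n^{-1/200+o(1)}$ be the Gaussian tail at $z$. Each event $Y_j\ge z\Sigma$ has probability $(1+o(1))p$. Any two of them occur together with probability $(1+o(1))p^2$. By Chebyshev's inequality, a.a.s. $(1+o(1))np$ of them occur. □

## 5 Analysis of Weighted Greedy

### 5.1 Two Weightings that Succeed for all Concepts

Put $\theta_s=\hat w_s/\mu$. We call a weighting *tame* if, for every $R\subsetneq\operatorname{rel}(f)$, it satisfies the hypotheses of Lemma 4.3(b) and $0\le\theta_{s+1}\le o(1)\,\theta_s$ for $0\le s\le d$.

For a tame weighting, the sum in Lemma 4.2 is dominated by the sets of size $t(R,i)$, and $m\sigma=o(\mu m\ln n)$. So for $m\ge\ln^2n$ and $i\in D$, Lemmas 4.2 and 4.3(b) give
$$\frac{V_i-\max_{j\in U}V_j}{2^{-r}m\mu}=(1+o_P(1))\,m\,W_{R,i}\,\theta_{t(R,i)-1}-(1+o_P(1))\,\nu_R\ln n.\tag{11}$$

To apply this to $w_{\mathrm{AD}}$, we replace its values by $0$ for $\lambda\le1$. If $m\le n^2$, we do so for all $\lambda<n/4$. For polynomially bounded $m$, a.a.s. no conflict is shorter than $n/4$, so the run is unchanged. For larger $m$, the change only removes forced moves. The next lemma refers to this modified weighting.

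**Lemma 5.1.** *For $m\ge\ln^2n$, both $w_{\mathrm{AD}}$ and $w_*$ are tame. For $s\le d+1$,*
$$\theta_s\sim\frac{s!}{n^s}\quad\text{for }w_{\mathrm{AD}},\qquad\theta_s\sim\Big(\frac{2\ln\ln n}n\Big)^{s/2}\quad\text{for }w_*.$$

*Proof.* Let $\nabla w(\lambda)=w(\lambda)-w(\lambda+1)$. Averaging over $s$ coordinates first gives
$$\hat w_s=2^{-s}\,\mathbb E\,\nabla^sw(X),\qquad X\sim\operatorname{Bin}(N-s,1/2).\tag{12}$$
For $w_{\mathrm{AD}}$ and $\lambda\ge n/4$, we have
$$\nabla^sw(\lambda)=\frac{s!}{(\lambda-1)\lambda\cdots(\lambda+s-1)}.$$
The event $|X-n/2|>n^{2/3}$ has superpolynomially small probability, and $w\le1$. Thus $\hat w_s\sim2\,s!\,n^{-s-1}$, and in the same way $\sigma\sim2/n$. Hence $\Lambda\to1$ and $\hat w_N^2\le\sigma^2-\mu^2=o(\mu^2)$. The ratio $\tau/\mu$ is $O(1)$ for $m\le n^2$ and $O(n)$ otherwise. This proves the claims for $w_{\mathrm{AD}}$.

In the notation of Lemma 4.1, $w_*$ is the indicator of an event $Z\ge z_n+O(n^{-1/2})$. By Fact 2.2,
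$$\mu=\sigma^2\sim\frac{e^{-z_n^2/2}}{z_n\sqrt{2\pi}}=\frac1{\ln n}\cdot\frac{e^{z_n+1/2}}{z_n\sqrt{2\pi}}.$$
Therefore $\Lambda=\tau/\mu=1/\mu=o(\ln n)$. The identity $\sum_{\lambda\le h}(-1)^\lambda\binom N\lambda=(-1)^h\binom{N-1}h$ gives $\hat w_N=O(n^{-1/2})=o(\mu)$. On the support of $w_*$ we have $p_s(Z)\ge(1-o(1))z_n^s$, so (1) gives the lower bound on $\theta_s$. Lemma 4.1 gives the matching upper bound. □

**Theorem 5.1.** *Let $f$ have leap $t\ge2$, and fix $\epsilon>0$.*

*(a) If $m\ge(1+\epsilon)\kappa^+m_{\mathrm{AD}}(t)$, then $w_{\mathrm{AD}}$-GREEDY succeeds a.a.s.*

*(b) If $m\ge(1+\epsilon)\kappa^+m_*(t)$, then $w_*$-GREEDY succeeds a.a.s.*

*If $f$ has leap one, both algorithms succeed a.a.s. for $m\ge\ln^2n$.*

*Proof.* By Lemma 5.1, the hypothesis in (a) or (b) says that
$$m\,\theta_{t-1}\ge(1+\epsilon-o(1))\,\kappa^+\ln n.$$
For $t=1$ and $m\ge\ln^2n$ this holds as well.

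Fix $R\subsetneq\operatorname{rel}(f)$. Among the $i$ with $t(R,i)=t(R)$, choose one that minimizes $\kappa(R,i)$. If $t(R)=t$, then $\kappa(R,i)\le\kappa^+$. If $t(R)<t$, then $m\theta_{t(R)-1}/\ln n\to\infty$. In both cases, (11) shows that a.a.s. $i$ has a higher score than every irrelevant variable. Moreover, a.a.s. $E\ne\emptyset$.

These statements hold a.a.s. for all $R\subsetneq\operatorname{rel}(f)$ at once. Forced moves also select relevant variables. So the algorithm keeps selecting relevant variables until it has all of them. At that point no conflict remains. □

### 5.2 Small Samples and the Almuallim–Dietterich Threshold

The negative results rest on the following observation. Let $B$ be a bottleneck. A successful run must select a first variable $i$ outside $B$, and it does so at some $R\subseteq B$. Hence
$$\Pr[\text{success}]\le\sum_{R\subseteq B}\ \sum_{i\in\operatorname{rel}(f)\setminus B}\Pr[i\text{ wins at }R].\tag{13}$$
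Every pair in this sum satisfies $t(R,i)\ge t(B,i)\ge t$. We always choose $B$ to attain the maximum in the definition of $\kappa^-$. Then each pair satisfies $t(R,i)>t$ or $\kappa(R,i)\ge\kappa^-$.

Let $\mathcal C$ denote the partition of $[m]$ into the classes $A_{v,b}$. Given $\mathcal C$, the examples are independent, and those in $A_{v,b}$ are uniform on $f_v^{-1}(b)$. If $t(R,i)\ge2$, then $\hat f_v(i)=0$ for all $v$. In that case column $i$ is uniform given $\mathcal C$, as observed in [5, Lemma 5.1]. The new difficulty is that the weights depend on all columns.

**Lemma 5.2.** *If $t(R,i)\ge2$ and $m\le n^{2/5}$, then $\Pr[i\text{ wins at }R]\to0$ for every sequence of weightings.*

*Proof.* For a column $\xi\in\{0,1\}^m$, let $\delta(\xi)=(\xi_k\oplus\xi_\ell)_{k<\ell}$. Let $G_h=\delta(\xi^1)+\dots+\delta(\xi^h)$ be the distance matrix of $h$ independent uniform columns. By independence, mutual information and entropy satisfy
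$$h\,\mathrm I(\xi^1;G_h)\le \mathrm I(\xi^1,\dots,\xi^h;G_h)\le \mathrm H(G_h)\le m^2\ln(h+1).$$
Here $\mathrm I(\xi^1;G_h)$ is the average over $\xi$ of the Kullback–Leibler divergence of $G_{h-1}+\delta(\xi)$ from $G_h$.

This divergence is the same for all $\xi$. Indeed, adding a fixed vector $\zeta$ to all columns modulo two replaces the entry $a$ in position $(k,\ell)$ by $h-a$ whenever $\zeta_k\ne\zeta_\ell$. This bijection preserves the law of $G_h$ and turns $\xi$ into $\xi\oplus\zeta$. So by Pinsker's inequality, for *every* $\xi$ the laws of $G_{h-1}+\delta(\xi)$ and $G_h$ have total variation distance at most $m\sqrt{\ln(h+1)/h}$.

Fix $J\subseteq U$ of constant size $K$. Condition on $\mathcal C$ and on the columns in $D\cup J$. Replace these columns by uniform ones, one at a time. We find that the distance matrix $G$ of the columns outside $R$ is within distance $O(m\sqrt{\ln n/n})=o(1)$ of $G_N$.

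Thus, given $\mathcal C$ and up to total variation distance $o(1)$, the columns in $J\cup i$ are independent, uniform, and independent of $G$. Each score $V_j$ is the same function of $\mathcal C$, $G$, and column $j$. By exchangeability, $i$ wins with probability at most $1/(K+1)+o(1)$. Since $K$ is arbitrary, the lemma follows. □

**Theorem 5.2.** *Let $f$ have leap $t\ge2$, and fix $\epsilon>0$. If $m\le(1-\epsilon)\kappa^-m_{\mathrm{AD}}(t)$, then $w_{\mathrm{AD}}$-GREEDY fails a.a.s.*

*Proof.* Consider a pair $(R,i)$ in (13). For $m\le n^{2/5}$, use Lemma 5.2. Otherwise Lemma 5.1 gives
$$m\,W_{R,i}\,\theta_{t(R,i)-1}\le(1-\epsilon+o(1))\,\nu_R\ln n,$$
so the right side of (11) is a.a.s. negative. □

### 5.3 Every Weighting Fails below the Optimal Threshold

For the next two lemmas, fix $R$, $i$, an integer $t$ with $2\le t\le t(R,i)$, and a constant $\kappa$. Assume that
$$n^{2/5}\le m\le\kappa\,m_*(t),$$
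and let $w$ be an arbitrary weighting. Since $m^2\le n^d$ for large $n$, Hoeffding's inequality and (P2) show that a.a.s. all edges have central length. We may therefore set $w$ to zero on the other lengths.

Put $L=n^{1/10}$. Order the central lengths by nonincreasing weight, and let $H$ be the longest initial segment with $m^2\pi(H)\le2L$. Edges with length in $H$ are *heavy*, and their endpoints are *special*. All other edges are *light*. Let $w'$ be the weighting obtained from $w$ by setting it to zero on $H$.

From now on, $\mu,\sigma,\tau,\Lambda,V_j$, and $\bar V$ refer to $w'$. The full score of $j$ is $V_j+Q_j$, where $Q_j$ is the contribution of the heavy edges.

The length $\lambda_0$ that follows $H$ in the ordering has weight $\tau$. So every heavy edge has weight at least $\tau$. If $m^2\pi(H)<L$, then $m^2\pi(\lambda_0)>L$. Consequently,
$$m^2\pi(H)\ge L\qquad\text{or}\qquad\tau\le m\sigma/\sqrt L.\tag{14}$$

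Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal C$, the set of heavy edges with their lengths, and all examples that are not special. Let $V_j^\circ$ be the part of $V_j$ that comes from edges without a special endpoint. It is $\mathcal G$-measurable.

**Lemma 5.3.** *(a) A.a.s. the heavy edges form a matching of size at most $L\ln n$. If $m^2\pi(H)\ge L$, then its size is a.a.s. $\Omega(L)$.*

*(b) Condition on an outcome of $\mathcal G$ in which the heavy edges form a matching of size at most $L\ln n$. Let $J\subseteq U$ have constant size. Then the bits $c_j(e)$, for $j\in J\cup i$ and heavy $e$, are within total variation distance $o(1)$ of independent uniform bits. The bound is uniform in the outcome and in $J$.*

*(c) A.a.s. $|V_j-V_j^\circ|\le m\sigma$ for all $j\in U\cup i$.*

*Proof.* (a) Given a typical outcome of $\mathcal F$, each edge is heavy with probability $(1+o(1))\pi(H)$ by (P3). These events are pairwise independent. The size bounds follow from the inequalities of Markov and Chebyshev. The expected number of adjacent pairs of heavy edges is $O(m^3\pi(H)^2)=O(L^2/m)=o(1)$.

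(b) For a heavy edge in $A_{v,0}\times A_{v,1}$ of length $\lambda$, consider the following experiment. Draw a uniform $x\in\{0,1\}^{D\cup U}$ and an independent uniform $c$ of weight $\lambda$. Condition on
$$f_v(x)=0,\qquad f_v(x\oplus c)=1,\tag{15}$$
and output the pair $(x,x\oplus c)$. Let $\Pi$ be the product of these laws over all heavy edges. Given $\mathcal G$, the special examples have the law $\Pi$ conditioned on the event that no further edge is heavy.

By (P3), the event (15) has probability $(1+o(1))\operatorname{Var}(f_v)=\Omega(1)$. So under $\Pi$, each special example has bounded density with respect to the uniform distribution. For any further edge at a special example, the other endpoint is fixed or independent of it. Such an edge is therefore heavy with probability $O(\pi(H))$. The conditioning thus changes $\Pi$ by at most $O(L\ln n\cdot m\,\pi(H))=o(1)$ in total variation.

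The event (15) involves only coordinates in $D$. Suppose that $c_{D\cup J}$ were exactly uniform before conditioning on (15). Then the two endpoints would be independent on $D\cup J$, and uniform subject to their labels. Since $\hat f_v(i)=0$, the bits $c_j$ with $j\in J\cup i$ would be independent and uniform. By (P3), the actual error is $O(\sqrt{\ln n/n})$ per heavy edge. The sum of these errors is $o(1)$.

(c) We may assume that $\sigma>0$. Put $\tau_1=m\sigma n^{-1/8}$. By Markov's inequality and (P2), given $\mathcal F$ an edge has $w'$-weight above $\tau_1$ with probability $O(n^{1/4}/m^2)$. By (P1), the expected number of such edges adjacent to a heavy edge is $O(Ln^{1/4}/m)=o(1)$. So at special examples, we may a.a.s. replace $w'$ by $w''=w'\cdot\mathbf 1[w'\le\tau_1]$.

For an arbitrary example $k$ and $j\in U\cup i$, put
$$F_{k,j}=-\sum_{e\ni k}w''(|c(e)|)\,\chi_j(c(e)).$$
Given $\mathcal F$, the summands are independent, bounded by $\tau_1$, and of variance $O(\sigma^2)$. Expand $w''$ as in (2) and use Lemma 4.1. For $j\in U$, the conditional mean of $F_{k,j}$ is $O(m\sigma/\sqrt n)$. For $j=i$ there is one further term, of absolute value at most $\mu\max_{v,b}|a_{v,b}(i)|$. By (3), this term is $O_P(\sigma\sqrt m)$. Bernstein's inequality and a union bound show that a.a.s., for all $k$ and $j$,
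$$|F_{k,j}|=O\big(m\sigma/\sqrt n+\sigma\sqrt{m\ln n}+\tau_1\ln n\big)=O\big(m\sigma n^{-1/8}\ln n\big).$$
Summing over the at most $2L\ln n$ special examples gives $o(m\sigma)$.

This sum counts a light edge twice if both of its endpoints are special. Such an edge is the middle edge of a path whose two outer edges are heavy. By (P1) and (P2), the total weight of these edges has expectation $O(m^4\pi(H)^2\mu)=O(L^2\mu)=o(m\sigma)$. This total does not depend on $j$, so (c) follows. □

**Lemma 5.4.** *Let $W$ be the sum of $W_R(I)$ over all $I\ni i$ of size $t$. If $\kappa W<\nu_R$, then $\Pr[i\text{ wins at }R]\to0$.*

*Proof.* Fix $K\in\mathbb N$. It suffices to bound the probability by $1/(K+1)+o(1)$. By Lemma 5.3(a) and (b), every $\mathcal G$-measurable set $J\subseteq U$ of size $K$ satisfies
$$\Pr[Q_i>Q_j\text{ for all }j\in J]\le\frac1{K+1}+o(1).\tag{16}$$
If $w'\equiv0$, the same exchangeability argument, with the tie-breaking priorities included, proves the claim. So assume that $w'\not\equiv0$.

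By (P3), $\Lambda\le\tau/\mu\le n^{O(1)}$. Hence $(\sqrt{2\ln\Lambda}+c_0)/\sqrt n\to0$. All sets $I\ni i$ with $W_R(I)>0$ have size at least $t$. Lemmas 4.1 and 4.2, together with $m\le\kappa m_*(t)$, now give
$$|V_i-\bar V|\le(\kappa W+o_P(1))\,2^{-r}m\mu\ln n\left(\frac{\sqrt{2\ln\Lambda}+c_0}{\sqrt{2\ln\ln n}}\right)^{t-1}+O_P(m\sigma).\tag{17}$$
Choose a constant $\eta\in(0,1/4)$ such that
$$\kappa W(1+\eta)^{(t-1)/2}<(1-3\eta)\,\nu_R .$$

*Case 1: $\tau>n^{-1/40}m\sigma$.* By (14) and Lemma 5.3(a), there are a.a.s. $\Omega(L)$ heavy edges, each of weight at least $\tau$. Fix any $J\subseteq U$ of size $K$.

We have $\mu(\sqrt{2\ln\Lambda}+c_0)^{t-1}=O(\sigma)$. So (17) and Lemma 4.2 show that a.a.s.
$$|V_i-V_j|\le\Delta:=m\sigma\ln^2n\qquad\text{for all }j\in J.$$
On the other hand, Lemma 5.3(b) and Fact 2.3 give, for $j\in J$,
$$\Pr\big[|Q_i-Q_j|\le\Delta\big]\le O\big(n^{1/40}\ln^2n/\sqrt L\big)+o(1)=o(1).$$
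Outside an event of probability $o(1)$, the variable $i$ can therefore win only if $Q_i>Q_j$ for all $j\in J$. Now (16) applies.

*Case 2: $\tau\le n^{-1/40}m\sigma$.* We claim that a.a.s. at least $K$ variables $j\in U$ satisfy
$$V_j>V_i+5m\sigma.\tag{18}$$

Suppose first that $\Lambda\le(\ln n)^{1+\eta}$. Then $m\sigma=o(\mu M\ln n)$. By (17) and the choice of $\eta$, a.a.s. $V_i-\bar V\le(1-3\eta)\mu M\ln n$. The claim follows from Lemma 4.3(a).

Suppose next that $\Lambda>(\ln n)^{1+\eta}$. Then
$$\Lambda^{-1/2}\big(\sqrt{2\ln\Lambda}+c_0\big)^{t-1}=o\big(1/\sqrt{\ln n}\big).$$
So (17) gives $V_i-\bar V=o_P(m\sigma\sqrt{\ln n})$. The claim follows from Lemma 4.4.

By (18) and Lemma 5.3(c), a.a.s. at least $K$ variables $j\in U$ satisfy $V_j^\circ>V_i^\circ+3m\sigma$. Let $J$ consist of the first $K$ of them, or of the first $K$ elements of $U$ if there are fewer. This set is $\mathcal G$-measurable. By Lemma 5.3(c) again, a.a.s. $V_j>V_i$ for all $j\in J$. Then $i$ can win only if $Q_i>Q_j$ for all $j\in J$, and (16) completes the proof. □

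We can now prove the main result.

**Theorem 5.3.** *Let $f$ have leap $t\ge2$, and fix $\epsilon>0$. If*
$$m\le(1-\epsilon)\,\kappa^-\Big(\frac n{2\ln\ln n}\Big)^{(t-1)/2}\ln n,$$
*then the supremum over all weighting schemes of the success probability of $w$-GREEDY tends to zero.*

*Proof.* It suffices to consider an arbitrary sequence of schemes. Take a pair $(R,i)$ in (13), together with the weighting that the scheme uses at $R$. If $m\le n^{2/5}$, apply Lemma 5.2.

Otherwise apply Lemma 5.4 with $\kappa=(1-\epsilon)\kappa^-$. If $t(R,i)>t$, then $W=0$. If $t(R,i)=t$, then $\nu_R/W=\kappa(R,i)\ge\kappa^->\kappa$. In both cases $\kappa W<\nu_R$. Hence each of the boundedly many terms in (13) tends to zero. □

**Corollary 5.1.** *For every concept of leap $t\ge2$, the number of examples needed by $w_{\mathrm{AD}}$-GREEDY is $\Theta(m_{\mathrm{AD}}(t))$. The number needed by the best weighting scheme is $\Theta(m_*(t))$, and $w_*$ achieves it. If $\kappa^-=\kappa^+=\kappa$, the thresholds are $(1+o(1))\kappa\,m_{\mathrm{AD}}(t)$ and $(1+o(1))\kappa\,m_*(t)$, respectively.*

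For $x_1\oplus x_2$, for instance, GREEDY fails at every sample size. The Almuallim–Dietterich rule has threshold $2n\ln n$. The optimal threshold is $\sqrt{2n/\ln\ln n}\,\ln n$.

## 6 Concluding Remarks

### 6.1 Variations of the Weighting

Arpe and Reischuk [5, Section 6.1] propose to reach larger classes of concepts by adding parities of attributes to the set cover instance. Weighting alone already produces a strict hierarchy. For a fixed integer $q\ge1$, let $w_q(\lambda)=(n-\lambda)^{q-1}$, so that $w_1\equiv1$.

**Corollary 6.1.** *If $f$ has leap at most $q$, then $w_q$-GREEDY succeeds a.a.s. for $m\ge n^{q-1}\ln^2n$. If $f$ has leap greater than $q$, then it fails a.a.s. for every sample size.*

*Proof.* By (12), $\theta_s=\Theta(n^{-s})$ is positive for $s<q$, and $\theta_s=0$ for $s\ge q$. Also $\Lambda\to1$ and $\tau=O(\mu)$. So $w_q$ is tame, and the first claim follows as in Theorem 5.1.

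For the second claim, every pair in (13) has $\theta_{t(R,i)-1}=0$. Use Lemma 5.2 for $m\le n^{2/5}$, and (11) for larger $m$. □

### 6.2 Running Time and Scope

One round can be carried out in time $O(m^2n)$. At its threshold, $w_*$-GREEDY therefore runs in time $O(n^t\ln^2n)$. Our results describe what greedy covering can achieve. They do not improve the worst-case time for learning juntas, for which Valiant [17] obtained roughly $n^{0.6d}$. Theorem 5.3 is also not an information-theoretic bound, since exhaustive search needs only $O(\log n)$ examples for fixed $d$.

### 6.3 Further Open Problems

Our lower bounds concern exact success. It remains open whether they persist when the algorithm may also output a bounded number of irrelevant variables, as the negative result of [5] allows. Other open cases are growing $d$, non-uniform attributes, and weights that depend on more of the sample than the length of a conflict.

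Finally, when $\kappa^-<\kappa^+$, the leading constant may depend on the order in which the relevant variables are selected. It would be interesting to know how far a weighting scheme can steer this order.
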